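\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MDL}{\textnormal{MDL}}
\DeclareMathOperator{\gen}{gen}

\begin{document}

\title{A Short Proof of the MDL Bound for\\ Multiview Regression via Pairwise Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regression with the squared loss when $K$ encoders each process one view of the input and a decoder predicts the target from their outputs. Sefidgaran, Krasnowski, and Zaidi proved that the expected generalization error of such a system is at most $R\sqrt{8\,\MDL(\vc{Q})/n}+R\sqrt{2/n}$. Here $n$ is the sample size, $R$ bounds the squared diameter of the target set, and $\MDL(\vc{Q})$ is the Minimum Description Length of the latent variables under a permutation-symmetric prior $\vc{Q}$. Their proof uses two changes of measure and a concentration inequality for random permutations, obtained by Stein's method. We give a one-page proof with a single change of measure, in which the only concentration estimate is $\cosh t\le e^{t^2/2}$. The idea is to score each training prediction and its paired test prediction against one common point, the sum of their two centered targets. The argument also gives a stronger statement: the prior needs to be invariant only under pairwise train/test swaps, the bound is two-sided, and the additive term drops to $R/\sqrt{n}$, which is optimal.
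\end{abstract}

\section{Introduction} \label{sec:intro}

A basic task of learning theory is to identify quantities that control the gap between training and test performance. One productive approach places a test dataset beside the training dataset and measures complexity against a prior that treats the two alike. This approach underlies PAC-MDL bounds~\cite{blum2003pac}, PAC-Bayes bounds with exchangeable priors~\cite{catoni2007pac,audibert2007combining}, and conditional mutual information bounds~\cite{steinke2020reasoning}.

For \emph{encoder-decoder} models, the prior can be placed on the latent variables. The resulting complexity measure, their \emph{Minimum Description Length} (MDL), does not involve the decoder. Bounds of this type were obtained for classification in~\cite{sefidgaran2023minimum}, and by Futami and Fujisawa~\cite{futami2025information} for the reconstruction loss of autoencoders with discrete latent variables. Sefidgaran, Krasnowski, and Zaidi~\cite[Theorem~5]{sefidgaran2025multiview} then treated regression with general bounded targets, continuous latent variables, and any number of views. That theorem is the main technical result of~\cite{sefidgaran2025multiview} and the subject of this paper.

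The only proof we know in this generality is the original one. Following~\cite{futami2025information}, it divides the generalization error into two parts. The first changes sign when training and test latent variables are exchanged, and is bounded by a change of measure and Hoeffding's lemma. The second is a correlation between the training targets and the training predictions. It is handled by centering both sequences empirically, changing measure again, and permuting the training indices at random. The summands are then dependent, so a further lemma~\cite[Lemma~8]{sefidgaran2025multiview} is derived from Chatterjee's concentration theorem for exchangeable pairs~\cite{chatterjee2007stein}.

We show that the permutation argument can be dropped altogether. With a different decomposition, the exchange of training and test latent variables accounts for the whole generalization error, up to a remainder that is bounded in one line.

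\textbf{Contributions.} This paper provides the following.
\begin{itemize}[leftmargin=0.9em,topsep=0pt]
\item \textbf{A short proof.} We derive~\cite[Theorem~5]{sefidgaran2025multiview} from an algebraic identity, a second-moment estimate, and one sign symmetrization. The symmetrization (Lemma~\ref{lem:swap}) is standard and is proved here in a few lines. The new ingredients are the identity and the second-moment estimate.

\item \textbf{A stronger statement.} Without additional steps, the proof bounds the absolute value of the expected generalization error, uses only the $n$ transpositions that exchange paired samples, and lowers the additive term from $R\sqrt{2/n}$ to $R/\sqrt{n}$.
\end{itemize}
Two appendices, not needed for the proof, concern the optimality of the additive term and the structure-aware bound of~\cite{sefidgaran2025multiview}.

\textbf{Notations.} We write $[n]=\{1,\ldots,n\}$, and use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. Logarithms are natural. The Kullback-Leibler divergence $D_{KL}(P\|Q)$ equals $\E_P[\log(dP/dQ)]$ when $P\ll Q$ and is infinite otherwise. All functions and kernels are assumed measurable.

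\section{Problem setup} \label{sec:setup}

We work in the regression model of~\cite{sefidgaran2025multiview}.

\textbf{Data.} A sample is a pair $Z=(X,Y)\sim\mu$. The input $X$ consists of $K$ views, and the target $Y$ belongs to a set $\mathcal{Y}\subseteq\R^{d_y}$.

\begin{assumption} \label{assum:bounded}
Any two points $y,y'\in\mathcal{Y}$ satisfy $\|y-y'\|^2\le R$.
\end{assumption}

\textbf{Training and test datasets.} The datasets $S=((X_i,Y_i))_{i\in[n]}$ and $S'=((X'_i,Y'_i))_{i\in[n]}$ are independent, each with law $\mu^{\otimes n}$. Bold letters collect $n$ samples; for instance, $\vc{X}=(X_1,\ldots,X_n)$.

\textbf{Learning algorithm.} A possibly randomized algorithm maps $S$ to a model $W=(W_e,W_d)$, with $(S,W)$ independent of $S'$. The component $W_e$ comprises $K$ encoders, one per view, which act with independent randomness. Together they map an input $X$ to a joint latent variable $U\sim P_{U|X,W_e}$. The decoder $W_d$ then draws a prediction $\hat{Y}\sim P_{\hat{Y}|U,W_d}$ with values in $\mathcal{Y}$. Given $(S,S',W)$, we apply the model independently to all $2n$ inputs, which produces
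\begin{align*}
X_i\to U_i\to\hat{Y}_i,\qquad X'_i\to U'_i\to\hat{Y}'_i,\qquad i\in[n].
\end{align*}
The conditional law of the $2n$ latent variables is written $P_{\vc{U},\vc{U}'|\vc{X},\vc{X}',W_e}$.

\textbf{Risks.} The loss of a model $w$ at $z=(x,y)$ is $\ell(z,w)\coloneqq\E_{\hat{Y}\sim P_{\hat{Y}|x,w}}\|\hat{Y}-y\|^2$, and its generalization error is $\gen(S,w)\coloneqq\E_{Z\sim\mu}[\ell(Z,w)]-\frac1n\sum_{i}\ell(Z_i,w)$. Thus
\begin{align}
\E[\gen(S,W)]=\frac1n\sum_{i=1}^n\E\Big[\|\hat{Y}'_i-Y'_i\|^2-\|\hat{Y}_i-Y_i\|^2\Big]. \label{eq:gen}
\end{align}

\textbf{Priors.} A prior is a conditional distribution $\vc{Q}(\vc{U},\vc{U}'|S,S',W_e)$, and the associated description length is
\begin{align*}
\MDL(\vc{Q})\coloneqq\E_{S,S',W_e}\Big[D_{KL}\big(P_{\vc{U},\vc{U}'|\vc{X},\vc{X}',W_e}\,\big\|\,\vc{Q}\big)\Big].
\end{align*}

\begin{definition}[Symmetric and swap-symmetric priors] \label{def:symmetry}
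A prior is \emph{symmetric} if, for each fixed value of $(S,S',W_e)$, it is invariant under every permutation of the $2n$ latent variables. It is \emph{swap-symmetric} if, for each fixed value of $(S,S',W_e)$ and each $i\in[n]$, it is invariant under the exchange of $U_i$ and $U'_i$.
\end{definition}

\section{Generalization bound for multiview regression} \label{sec:bound}

The following theorem is proved in Section~\ref{pr:main}.

\begin{theorem} \label{th:main}
Under Assumption~\ref{assum:bounded}, every learning algorithm and every swap-symmetric prior $\vc{Q}$ satisfy
\begin{align}
\big|\E[\gen(S,W)]\big|\le R\sqrt{\frac{8\,\MDL(\vc{Q})}{n}}+\frac{R}{\sqrt{n}}. \label{eq:main}
\end{align}
\end{theorem}

Symmetric priors are swap-symmetric, so Theorem~\ref{th:main} contains~\cite[Theorem~5]{sefidgaran2025multiview}. No condition is placed on the number of views, the latent space, or the complexity of the decoder.

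The weaker symmetry requirement also bears on~\cite[Theorem~2]{futami2025information}. That bound, for $Y=X$ and discrete latent variables, already has the additive term $R/\sqrt{n}$, but it involves two divergences: one from the average of $P_{\vc{U},\vc{U}'|\vc{X},\vc{X}',W_e}$ over all $2^n$ combinations of swaps, and one from a product prior. Its authors conjecture that the second divergence reflects a limitation of working with paired samples~\cite[Section~4]{futami2025information}. Since the averaged prior is swap-symmetric, Theorem~\ref{th:main} shows that the first divergence suffices, with leading constant $\sqrt8$ in place of $2$.

\textbf{Sketch of proof of Theorem~\ref{th:main}.} Place the origin at $\E[Y]$. The $i$-th summand of~\eqref{eq:gen} is not antisymmetric in $(\hat{Y}_i,\hat{Y}'_i)$, because the two predictions are compared with different targets. It becomes antisymmetric if both are compared with $Y_i+Y'_i$. This replacement creates only cross terms that pair a target with the prediction for a \emph{different} sample. One of them has mean zero, and the other depends on the training targets, in expectation, only through their average, which has size $O(n^{-1/2})$. The antisymmetric summands have second moment at most $4R^2$, and sign symmetrization turns this into the first term of~\eqref{eq:main}.

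\section{Proof of Theorem~\ref{th:main}} \label{pr:main}

We use the following symmetrization lemma, proved in Section~\ref{pr:swap}. It combines a change of measure with a classical exponential inequality for symmetric random variables; see de la Pe\~na~\cite{delapena1999general} and, in learning theory, Catoni~\cite[Chapter~3]{catoni2007pac}. The device of swapping latent variables while the targets stay fixed is taken from~\cite{sefidgaran2023minimum,futami2025information,sefidgaran2025multiview}.

\begin{lemma} \label{lem:swap}
Let $P$ and $Q$ be two laws for $n$ pairs $(\hat{Y}_i,\hat{Y}'_i)\in\mathcal{Y}^2$, where $Q$ is invariant under exchanging the two entries of any one pair. Let $A_i=f_i(\hat{Y}'_i)-f_i(\hat{Y}_i)$ for bounded functions $f_i\colon\mathcal{Y}\to\R$. Then, for all $\lambda\in\R$,
\begin{align*}
\lambda\sum_{i=1}^n\E_P[A_i]\le D_{KL}(P\|Q)+\frac{\lambda^2}{2}\sum_{i=1}^n\E_P[A_i^2].
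\end{align*}
\end{lemma}

Translating all targets and predictions by the same vector affects neither side of~\eqref{eq:main}, so we assume that $\E[Y]=0$. Define
\begin{align*}
T_i\coloneqq Y_i+Y'_i,\qquad A_i\coloneqq\|\hat{Y}'_i-T_i\|^2-\|\hat{Y}_i-T_i\|^2,\qquad \bar{Y}\coloneqq\frac1n\sum_{i=1}^nY_i.
\end{align*}

\textbf{Decomposition.} Expanding the squares gives
\begin{align*}
\|\hat{Y}'_i-Y'_i\|^2-\|\hat{Y}_i-Y_i\|^2=A_i+2\langle Y_i,\hat{Y}'_i\rangle-2\langle Y'_i,\hat{Y}_i\rangle+\big(\|Y'_i\|^2-\|Y_i\|^2\big).
\end{align*}
The last two terms have mean zero, since $Y'_i$ is centered, independent of $\hat{Y}_i$, and distributed as $Y_i$. Given $(S,W)$, the test predictions all have the same law, so $\E\langle Y_i,\hat{Y}'_i\rangle=\E\langle Y_i,\hat{Y}'_1\rangle$. Hence~\eqref{eq:gen} becomes
\begin{align}
\E[\gen(S,W)]=\frac1n\sum_{i=1}^n\E[A_i]+2\,\E\langle\bar{Y},\hat{Y}'_1\rangle. \label{eq:decomposition}
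\end{align}

\textbf{Bounding the first term.} Write
\begin{align*}
A_i=\Big(\|\hat{Y}'_i-T_i/2\|^2-\|\hat{Y}_i-T_i/2\|^2\Big)-\langle T_i,\hat{Y}'_i-\hat{Y}_i\rangle.
\end{align*}
The point $T_i/2$ is the midpoint of two points of $\mathcal{Y}$, so both squared distances lie in $[0,R]$. By the Cauchy-Schwarz inequality, $|A_i|\le R+\sqrt{R}\,\|T_i\|$. Since $Y_i$ and $Y'_i$ are independent and centered, $\E\|T_i\|^2=\E\|Y_i-Y'_i\|^2\le R$. Therefore
\begin{align}
\E[A_i^2]\le 2R^2+2R\,\E\|T_i\|^2\le4R^2. \label{eq:second_moment}
\end{align}

Now condition on $(S,S',W)$, which fixes the decoder and the points $T_i$. Let $P$ and $Q$ be the laws of the $2n$ predictions when the latent variables are drawn from $P_{\vc{U},\vc{U}'|\vc{X},\vc{X}',W_e}$ and from $\vc{Q}$, respectively. The same decoder acts independently on every latent variable, so $Q$ inherits swap invariance from $\vc{Q}$. By data processing, $D_{KL}(P\|Q)\le D_{KL}(P_{\vc{U},\vc{U}'|\vc{X},\vc{X}',W_e}\|\vc{Q})$. Apply Lemma~\ref{lem:swap} with $f_i(y)=\|y-T_i\|^2$, average over $(S,S',W)$, and use~\eqref{eq:second_moment}. This gives $\lambda\sum_i\E[A_i]\le\MDL(\vc{Q})+2\lambda^2nR^2$ for $\lambda$ of either sign, and so
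\begin{align}
\bigg|\frac1n\sum_{i=1}^n\E[A_i]\bigg|\le\inf_{\lambda>0}\bigg(\frac{\MDL(\vc{Q})}{\lambda n}+2\lambda R^2\bigg)=R\sqrt{\frac{8\,\MDL(\vc{Q})}{n}}. \label{eq:first}
\end{align}

\textbf{Bounding the second term.} Let $Y$ be a fresh target, independent of everything else. The targets are i.i.d.\ and centered, so $n\,\E\|\bar{Y}\|^2=\E\|Y\|^2$. Using $2|\langle a,b\rangle|\le\|a\|^2+\|b\|^2$ with $a=\sqrt{n}\,\bar{Y}$ and $b=\hat{Y}'_1$,
\begin{align}
2\sqrt{n}\,\big|\E\langle\bar{Y},\hat{Y}'_1\rangle\big|\le\E\|Y\|^2+\E\|\hat{Y}'_1\|^2=\E\|Y-\hat{Y}'_1\|^2\le R. \label{eq:second}
\end{align}
Substituting~\eqref{eq:first} and~\eqref{eq:second} into~\eqref{eq:decomposition} proves the theorem. \hfill$\square$

\section{Proof of Lemma~\ref{lem:swap}} \label{pr:swap}

Let $F\coloneqq\sum_i(\lambda A_i-\lambda^2A_i^2/2)$. Exchanging the entries of the $i$-th pair negates $A_i$ and leaves the other $A_j$ unchanged. Averaging over all $2^n$ combinations of exchanges, and using $\cosh t\le e^{t^2/2}$, we get
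\begin{align*}
\E_Q\big[e^F\big]=\E_Q\bigg[\prod_{i=1}^n\cosh(\lambda A_i)\,e^{-\lambda^2A_i^2/2}\bigg]\le1.
\end{align*}
We may assume that $D_{KL}(P\|Q)$ is finite. Jensen's inequality then gives the Donsker-Varadhan bound
\begin{align*}
\E_P[F]-D_{KL}(P\|Q)=\E_P\bigg[\log\frac{e^F}{dP/dQ}\bigg]\le\log\E_Q\big[e^F\big]\le0,
\end{align*}
which is the claim. \hfill$\square$

\vspace{0.5cm}
\begin{center}
{\huge\textbf{Appendices}}
\end{center}
Two complements follow.
\begin{itemize}
\item Appendix~\ref{sec:optimality} shows that the term $R/\sqrt{n}$ in~\eqref{eq:main} cannot be lowered without restricting the target set.
\item Appendix~\ref{sec:structure} shows that the structure-aware bound~\cite[Theorem~6]{sefidgaran2025multiview} does not hold as stated, and gives a valid form of it.
\end{itemize}

\appendices

\section{On the optimality of the additive term} \label{sec:optimality}

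By scaling, take $R=2$. Let $\mathcal{Y}$ be the set of unit vectors of $\R^{d_y}$ with nonnegative coordinates, which satisfies Assumption~\ref{assum:bounded}. Let $Y$ be uniform on the standard basis; here the targets are not centered. Use constant encoders, so that $\MDL(\vc{Q})=0$ for a symmetric point mass $\vc{Q}$, and let the decoder output $\hat{y}=\bar{Y}/\|\bar{Y}\|\in\mathcal{Y}$. Inner products between targets are nonnegative, so $\|\bar{Y}\|^2\ge1/n$, and
\begin{align*}
\gen(S,W)=2\langle\hat{y},\bar{Y}-\E[Y]\rangle\ge2\|\bar{Y}\|-2\|\E[Y]\|\ge\frac{R}{\sqrt{n}}-\frac{R}{\sqrt{d_y}}.
\end{align*}
Letting $d_y\to\infty$ shows that $R/\sqrt{n}$ is the smallest dimension-free additive term, for every $n$.

\section{On the structure-aware bound} \label{sec:structure}

Abbreviate $\mathsf{P}\coloneqq P_{\vc{U},\vc{U}'|\vc{X},\vc{X}',W_e}$. Let $G$ be a group of permutations of the $2n$ sample indices, possibly depending on $(\vc{Y},\vc{Y}')$, and let $g\mathsf{P}$ be the image of $\mathsf{P}$ under $g\in G$. For per-view priors $\vc{Q}_1,\ldots,\vc{Q}_K$, put $\vc{Q}\coloneqq\bigotimes_k\vc{Q}_k$ and
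\begin{align*}
\overline{\mathsf{P}}_G\coloneqq\E\bigg[\frac1{|G|}\sum_{g\in G}g\mathsf{P}\,\bigg|\,\vc{Y},\vc{Y}',W_e\bigg],\qquad
\MDL_G\coloneqq\sum_{k=1}^K\MDL(\vc{Q}_k)-\E\big[D_{KL}(\overline{\mathsf{P}}_G\|\vc{Q})\big],
\end{align*}
where $\MDL(\vc{Q}_k)$ is computed from the latent variables of view $k$. For $C$-class classification with the 0-1 loss, and priors $\vc{Q}_k$ invariant under label-preserving permutations, \cite[Theorem~6]{sefidgaran2025multiview} bounds the expected generalization error by $\sqrt{(2\,\MDL_G+C+2)/n}$. There $G=\{\mathrm{id},\pi\}$, for one label-preserving involution $\pi$.

\textbf{A single involution is not enough.} Take $K=1$ and $C=2$. Let $X$ be uniform on $[0,1]$, and let $Y$ be an independent uniform label in $\{1,2\}$. The encoder outputs $Y_i$ on the training input $X_i$ and outputs $1$ elsewhere, and the decoder is the identity. Almost surely, the generalization error is $1/2$ and $(\vc{U},\vc{U}')=(\vc{Y},(1,\ldots,1))$. Thus $\overline{\mathsf{P}}_G$ has at most two atoms. For $\vc{Q}_1$ uniform on $\{1,2\}^{2n}$, the quantity $\MDL_G$ equals the expected entropy of $\overline{\mathsf{P}}_G$, which is at most $\log2$. The stated bound is then at most $\sqrt{(2\log2+4)/n}$, which is below $1/2$ for $n\ge22$.

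\textbf{A valid form.} Suppose that each $\vc{Q}_k$ is $G$-invariant, is determined by $(\vc{Y},\vc{Y}',W_e)$, and has finite MDL. Since $\mathsf{P}$ is a product over the views, $\MDL(\vc{Q})=\sum_k\MDL(\vc{Q}_k)$. By convexity and invariance, $\E[D_{KL}(\overline{\mathsf{P}}_G\|\vc{Q})]\le\MDL(\vc{Q})<\infty$. The density $h=d\overline{\mathsf{P}}_G/d\vc{Q}$ can be chosen $G$-invariant. Given $(\vc{Y},\vc{Y}',W_e)$, the variable $h(\vc{U},\vc{U}')$ therefore has the same law as it has under $\overline{\mathsf{P}}_G$. In particular, it is almost surely positive and $\E[\log h]=\E[D_{KL}(\overline{\mathsf{P}}_G\|\vc{Q})]$. Hence
\begin{align*}
\MDL(\overline{\mathsf{P}}_G)=\MDL(\vc{Q})-\E[\log h]=\MDL_G.
\end{align*}
If $G$ consists of all $2^n$ combinations of swaps, then $\overline{\mathsf{P}}_G$ is swap-symmetric, and Theorem~\ref{th:main} gives the regression bound~\eqref{eq:main} with $\MDL_G$ in place of $\MDL(\vc{Q})$. If $G$ consists of all label-preserving permutations, the same substitution is valid in the classification bound of~\cite[Theorem~4]{sefidgaran2023minimum}.

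\end{document}
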